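\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\hatH}{\widehat{H}}
\newcommand{\hatB}{\widehat{B}}
\newcommand{\hatC}{\widehat{C}}
\newcommand{\hatL}{\widehat{L}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}

\title{Learning multiport models of order $n$ from noisy frequency-response data: near-best Loewner interpolation outside $2n$ samples and a hardness barrier}
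\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a model of prescribed order $n$ can be fitted to noisy samples of a matrix-valued transfer function. A local search selects and partitions the interpolation points of a tangential Loewner model, and one sample is perturbed at random. For arbitrary data at $N\ge 2n+2$ points, the error of this model at all but $2n$ points is, up to a chosen tolerance, within a factor of the best error of order $n$. The factor is polynomial in $n$, $N$, the number of ports, and the ratio of diameter to spacing of the points. It involves no condition number of the system. The exceptions disappear if derivatives are sampled and counted in the best error, and the error is bounded on a whole frequency band if the samples resolve the damping and a noise bound is known. In general, exceptions are unavoidable: if the number of ports may grow, then achieving a polynomial factor with $n^{1-\vartheta}$ exceptions is NP-hard for every fixed $\vartheta\in(0,1)$, even on heavily oversampled equidistant frequencies. All models are complex and are not required to be stable.
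\end{abstract}

\section{Introduction}
The Loewner approach \cite{AA86,MA07} builds dynamical-system models from frequency-response data with linear algebra alone. It is particularly attractive for systems with many inputs and outputs, because tangential interpolation controls the order of the model directly \cite{LA10}. Drma\v{c} and Peherstorfer \cite{DP} analyzed its robustness for one input and one output. They showed that the error at a fixed frequency is linear in the noise level, provided that this level is small compared with the inverse condition number of the Loewner pencil, and they asked how the interpolation points should be selected and partitioned. We consider a strong form of their question. Given noisy multiport data and an order $n$, can a selection be found efficiently whose Loewner model is nearly as good as the best model of order $n$?

The sensitivity of Loewner pencils and of their eigenvalues is studied in \cite{EI,ZGA}. Experiments with noisy data show that the partition matters \cite{KG} and that the accuracy of matrix-valued interpolants can change erratically with the order \cite{GG}. A finite-sample analysis of an estimator built on Loewner matrices is given in \cite{HS}. Comparisons with the best model of a given order are available in other settings. Hankel-norm approximation \cite{Glover} treats multiport systems whose transfer function is known on the whole imaginary axis, and it can be combined with robust identification from dense samples \cite{GK}; see also \cite{KMS} for finite positive semidefinite Hankel matrices. Scalar problems have convex relaxations \cite{Meg,ZYYZ}. The matrix-valued version in \cite{ZZZH} fixes the degree of a common denominator, and the order can exceed this degree by a factor that grows with the number of ports. We know of no efficient method with a near-optimality guarantee at prescribed order for arbitrary matrix-valued samples.

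This work gives such a guarantee and shows where it must stop. Theorem~\ref{thm:main} bounds the error of a tangential Loewner model by a polynomial multiple of the best error, up to a tolerance, at every sample point except the at most $2n$ interpolation points. The polynomial depends on the dimensions and on the ratio of diameter to spacing of the points. Nothing is assumed about the size or distribution of the noise, or about gaps between singular values. For equidistant samples that resolve the damping, and a known noise bound, Theorem~\ref{thm:band} gives a bound on the whole band. Theorem~\ref{thm:hard} shows that, when the number of ports may grow, it is NP-hard to reduce the number of exceptions from $2n$ to $n^{1-\vartheta}$, whatever polynomial factor is allowed.

Several ingredients are known. Volume maximization is due to Goreinov and Tyrtyshnikov \cite{GT}, and cross approximations of Loewner matrices are used in \cite{KGA,GW}. The feedthrough term is a free parameter of Loewner models \cite{MA07} and is optimized in \cite{FBG}. Averaging a resolvent over one random entry goes back to Wegner \cite{Wegner}. Rank minimization over affine spaces of matrices is known to be NP-hard \cite{BFS}. Our upper bounds rest on an error identity in which the inverse of the pencil appears only in a form that a random feedthrough keeps bounded. Our lower bound encodes rank minimization in complete, oversampled frequency-response data.

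\section{Learning multiport models with tangential Loewner interpolation}
This section fixes notation and recalls what we need from the Loewner approach. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. As in \cite{DP}, a $\CN(0,1)$ variable has independent standard normal real and imaginary parts.

\subsection{Linear time-invariant systems and data}
A \emph{model of order at most $n$} with $m$ inputs and $p$ outputs is a transfer function
\[
R(s)=D+C(sE-A)^{-1}B\in\C^{p\times m}
\]
with complex matrices and a nonsingular $E$ of size at most $n$. The number of ports is $r=m+p$.

The data are matrices $F(x)\in\C^{p\times m}$ at the points $x$ of a set $\Omega\subset\C$ with $N$ elements. Let $\delta$ be the smallest and $\Delta$ the largest distance between two points of $\Omega$, and set $\kappa=\Delta/\delta$. For equidistant frequencies $\kappa=N-1$. The best error of order $n$ is
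\[
\Ecal_n=\inf_R\,\max_{x\in\Omega}\|F(x)-R(x)\|\,,
\]
where $R$ ranges over the models of order at most $n$ and the error at a pole is infinite. If $F$ consists of noisy values of a transfer function $H$, then $\Ecal_n$ is at most the size of the noise plus the error of any reduced model of $H$ of order $n$.

We also treat \emph{Hermite data}, which contain a second matrix $F'(x)$ at each point. For such data, $\|F(x)-R(x)\|$ is replaced by $\max\{\|F(x)-R(x)\|,\ \delta\|F'(x)-R'(x)\|\}$ in the definition of $\Ecal_n$. We write $F[x,y]=(F(x)-F(y))/(x-y)$, and $F[x,x]=F'(x)$ for Hermite data.

\subsection{Tangential Loewner matrices}
A \emph{selection} of size $k$ consists of left pairs $(\mu_i,a_i)\in\Omega\times\{1,\dots,p\}$ and right pairs $(\gamma_j,b_j)\in\Omega\times\{1,\dots,m\}$, with $i,j=1,\dots,k$. A point may occur several times on one side. It may occur on both sides only for Hermite data. The Loewner matrix of the selection is
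\[
L_{ij}=F[\mu_i,\gamma_j]_{a_ib_j}\,,\qquad i,j=1,\dots,k\,.
\]
Set $M=\operatorname{diag}(\mu_i)$ and $\Gamma=\operatorname{diag}(\gamma_j)$. Let $U$ and $V$ have the rows $e_{a_i}^T$ and $e_{a_i}^TF(\mu_i)$, and let $Z$ and $W$ have the columns $e_{b_j}$ and $F(\gamma_j)e_{b_j}$. Then
\begin{equation}\label{eq:sylv}
ML-L\Gamma=VZ-UW\,.
\end{equation}

\begin{proposition}[\cite{AA86,MA07}]\label{prop:rank}
If the data are exact samples of a model $R$ of order at most $n$, then the Loewner matrix of every selection has rank at most $n$.
\end{proposition}
\noindent This follows from $R[x,y]=-C(xE-A)^{-1}E(yE-A)^{-1}B$.

A point of $\Omega$ is \emph{free} if it may be added to either side of the selection. For Hermite data all points are free. Otherwise the free points are those that do not occur in the selection, and there are at least $N-2k$ of them. For free $x$, let $K(x)\in\C^{p\times k}$ have the columns $F[x,\gamma_j]e_{b_j}$, and let $J(x)\in\C^{k\times m}$ have the rows $e_{a_i}^TF[\mu_i,x]$. Thus
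\begin{equation}\label{eq:KJ}
K(x)(\Gamma-xI)=W-F(x)Z\,,\qquad (M-xI)J(x)=V-UF(x)\,.
\end{equation}
If $L$ is nonsingular, define
\[
X(x)=K(x)L^{-1}\,,\qquad Y(x)=L^{-1}J(x)\,,\qquad S(x,y)=F[x,y]-K(x)L^{-1}J(y)\,.
\]

\section{Learning near-best Loewner models from noisy multiport data}
We now construct the model and bound its error. Throughout this section $n\ge1$, $N\ge 2n+2$, and $\eta>0$ is a tolerance chosen by the user.

\subsection{Selecting and partitioning the interpolation points}\label{sec:select}
The \emph{score} of a selection of size $k\le n$ is $(\delta/\eta)^k|\det L|$. The empty selection has score $1$. A \emph{neighbor} is a selection of size at most $n$ obtained in one of three ways: by adding one left and one right pair, by deleting one left and one right pair, or by replacing at most one left and at most one right pair. The selection rule is the following.
\begin{quote}
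Start with the empty selection. While some neighbor has more than twice the current score, move to it.
\end{quote}
Let $f$ be the largest of the numbers $\|F(x)\|$ and, for Hermite data, $\delta\|F'(x)\|$. The entries of $L$ are at most $2f/\delta$ in modulus, so the rule stops after at most $n\log_2(2+2nf/\eta)$ moves. Each move costs a number of arithmetic operations that is polynomial in $n$, $N$, and $r$. The score never drops below $1$, so $L$ is nonsingular. From now on all quantities refer to the final selection. Set
\[
\tau=\max\{\|S(x,y)\|_{\max}:\ x\ne y\text{ free}\}\,,\qquad \eps=\max\{\delta\tau,\eta\}\,.
\]
The next lemma adapts the maximal-volume argument of \cite{GT}. Because the partition is not fixed in advance, it bounds both $X(x)$ and $Y(x)$ at every free point.

\begin{lemma}\label{lem:vol}
For all free $x$,
\[
\|X(x)\|_{\max}\le2\,,\qquad \|Y(x)\|_{\max}\le 2\,,\qquad \|L^{-1}\|_{\max}\le 2\delta/\eta\,,\qquad \eps\le16n^2\max\{\Ecal_n,\eta\}\,.
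\]
\end{lemma}
\begin{proof}
By Cramer's rule, the entries of $X(x)$ and $Y(x)$ are the factors by which $\det L$ changes when one pair is replaced by a pair at $x$. Up to sign, the entries of $L^{-1}$ are the factors by which it changes when one left and one right pair are deleted. This gives the first three bounds.

For the last bound we may assume $\tau>0$. Border $L$ with the left and the right pair at which $\tau$ is attained. The resulting matrix $L_+$ satisfies $|\det L_+|=\tau|\det L|$. If $k<n$, then $L_+$ belongs to a neighbor, so $\delta\tau\le2\eta$. If $k=n$, then every $n\times n$ submatrix of $L_+$ belongs to a neighbor. Hence $\|L_+^{-1}\|_{\max}\le2/\tau$, and the smallest singular value of $L_+$ is at least $\tau/(2n+2)$. On the other hand, Proposition~\ref{prop:rank} shows that a model of order at most $n$ with error $e$ yields a singular matrix whose entries differ from those of $L_+$ by at most $2e/\delta$. Thus $\tau/(2n+2)\le(2n+2)\Ecal_n/\delta$, and so $\delta\tau\le16n^2\Ecal_n$.
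\end{proof}

\subsection{Loewner models with a random feedthrough}\label{sec:model}
Choose a point of $\Omega$ that does not occur in the selection, and shift the variable $s$ so that this point is $0$. Then $M$ and $\Gamma$ are nonsingular, and we set $\tU=M^{-1}U$ and $\tZ=Z\Gamma^{-1}$. Draw a matrix $G\in\C^{p\times m}$ with independent $\CN(0,1)$ entries, and perturb the sample at $0$ to $F_0=F(0)+\eps G$. Define
\begin{align*}
\hatB&=M^{-1}(V-UF_0)=J(0)-\eps\tU G\,, &\hatC&=(W-F_0Z)\Gamma^{-1}=K(0)-\eps G\tZ\,,\\
\hatL&=M^{-1}L-\tU\hatC=L\Gamma^{-1}-\hatB\tZ\,, & P(s)&=L-s\hatL\,.
\end{align*}
The two expressions for $\hatL$ agree by \eqref{eq:sylv}. Our model is
\begin{equation}\label{eq:model}
\hatH(s)=F_0+s\,\hatC P(s)^{-1}\hatB\,.
\end{equation}
Here $\hatC P(s)^{-1}\hatB$ is the usual tangential Loewner model of the data $(F(s)-F_0)/s$, whose Loewner matrix is $\hatL$ and whose shifted Loewner matrix is $L$. The condition $\hatH(0)=F_0$ thus takes the place of a choice of feedthrough term. The pencil can be written as
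\begin{equation}\label{eq:pencil}
P(x)=M^{-1}(M-xI)L+x\tU\hatC=L(\Gamma-xI)\Gamma^{-1}+x\hatB\tZ\,,
\end{equation}
and it depends on $G$ only through the additive term $-\eps x\tU G\tZ$. Where $P(x)$ is nonsingular, set
\[
Q(x)=\eps x\,\tZ P(x)^{-1}\tU\in\C^{m\times p}\,.
\]

\begin{lemma}\label{lem:random}
Fix $x\in\C$. Almost surely $P(x)$ and $\hatL$ are nonsingular. For every entry of $Q$, every $t\ge1$, and every line segment $\Bcal\subset\C$,
\[
\Prob\big(|Q_{ba}(x)|>t\big)\le\frac1{2t^2}\,,\qquad \Prob\Big(\sup_{s\in\Bcal}|Q_{ba}(s)|>t\Big)\le\frac{8n}{t}\,.
\]
The supremum omits the finitely many zeros of $\det P$.
\end{lemma}
\begin{proof}
We have $P(0)=L$, so let $x\neq0$. Suppose that $y^TP(x)=0$ and $y^T\tU=0$. By \eqref{eq:pencil}, the vector $M^{-1}y$ is supported on the indices $i$ with $\mu_i=x$. The corresponding rows of $U$ are distinct coordinate vectors because $L$ is nonsingular. Hence $y=0$. In the same way, $P(x)v=0$ and $\tZ v=0$ imply $v=0$.

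Take a value of $G$ that maximizes the rank of $P(x)$. If $P(x)$ were singular, then some column of $\tU$ would lie outside its column space and some row of $\tZ$ outside its row space. Changing the corresponding entry of $G$ would increase the rank. So $\det P(x)$ is a nonzero polynomial in $G$. The same argument applies to $\hatL$.

Condition on all entries of $G$ except $G_{ab}$. This entry contributes a term of rank at most one, so $\det P(s)=u(s)+G_{ab}v(s)$ with polynomials $u,v$ of degree at most $n$. Differentiating $\log\det P$ with respect to $G_{ab}$ gives
\[
Q_{ba}(s)=\frac1{\zeta(s)-G_{ab}}\,,\qquad \zeta=-u/v\,,
\]
with $Q_{ba}(s)=0$ where $v(s)=0$. The density of $G_{ab}$ is at most $1/(2\pi)$, which proves the first bound.

In the second event, the curve $\zeta(\Bcal)$ enters the square with center $G_{ab}$ and side length $2/t$. Then either the square contains the starting point of the curve, which has probability at most $2/(\pi t^2)$, or the curve meets a side. With at most one exception, each horizontal line meets the curve in at most $2n$ points, since the intersections solve a real polynomial equation of degree at most $2n$. Conditioning on the imaginary part of $G_{ab}$, we find that a given horizontal side is met with probability at most $4n/(t\sqrt{2\pi})$. Vertical sides are treated alike. The sum of these probabilities is at most $8n/t$.
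\end{proof}

Since $sP(s)^{-1}=\hatL^{-1}LP(s)^{-1}-\hatL^{-1}$, the function $\hatH$ is almost surely a model of order at most $n$. It almost surely interpolates tangentially as well. Indeed, \eqref{eq:pencil} gives $P(\gamma_j)e_j=\hatB e_{b_j}$, and therefore $\hatH(\gamma_j)e_{b_j}=F(\gamma_j)e_{b_j}$. Likewise $e_{a_i}^T\hatH(\mu_i)=e_{a_i}^TF(\mu_i)$.

\subsection{Error structure}
The matrix $P(x)$ can be arbitrarily ill-conditioned. The following identity shows that its inverse affects the error only through $Q(x)$.

\begin{lemma}\label{lem:identity}
Let $x\ne0$ be free and let $P(x)$ be nonsingular. Set
\[
\Phi=-xS(x,0)+\eps\big(I-xX(x)\tU\big)G\,,\qquad \Psi=-xS(0,x)+\eps G\big(I-x\tZ Y(x)\big)\,.
\]
Then
\begin{equation}\label{eq:identity}
\hatH(x)-F(x)=\big(I-xX(x)\tU\big)\Psi+\eps^{-1}\Phi\,Q(x)\,\Psi\,.
\end{equation}
In particular, if the four matrices $I-xX(x)\tU$, $I-x\tZ Y(x)$, $xS(x,0)/\eps$, and $xS(0,x)/\eps$ have norm at most $\beta$, then
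\begin{equation}\label{eq:bound}
\|\hatH(x)-F(x)\|\le\beta^2\eps\,(1+\|G\|)^2\,(1+\|Q(x)\|)\,.
\end{equation}
\end{lemma}
\begin{proof}
We omit the argument $x$. The definitions of $S$, $\hatB$, and $\hatC$ give
\[
\Phi=F_0-F+xX\hatB\,,\qquad \Psi=F_0-F+x\hatC Y\,.
\]
From \eqref{eq:pencil} and \eqref{eq:KJ} we obtain
\begin{align*}
PY&=M^{-1}(V-UF)+x\tU\hatC Y=\hatB+\tU\Psi\,,\\
XP&=(W-FZ)\Gamma^{-1}+xX\hatB\tZ=\hatC+\Phi\tZ\,.
\end{align*}
The first equation yields $\hatH-F=\Psi-x\hatC P^{-1}\tU\Psi$. The second yields $\hatC P^{-1}=X-\Phi\tZ P^{-1}$, and \eqref{eq:identity} follows. Finally, $\|\Phi\|$ and $\|\Psi\|$ are at most $\beta\eps(1+\|G\|)$, which gives \eqref{eq:bound}.
\end{proof}

\subsection{Bounding the error at the sample points}

\begin{theorem}\label{thm:main}
Let arbitrary data be given at $N\ge2n+2$ points, and let $\eta>0$. With probability at least $1/2$ over $G$, the model \eqref{eq:model} has order at most $n$ and satisfies
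\begin{equation}\label{eq:main}
\|\hatH(x)-F(x)\|\le128\,n^4r^6\kappa^2\sqrt N\,\max\{\Ecal_n,\eta\}
\end{equation}
at all free points $x$. These are all but at most $2n$ points of $\Omega$. For Hermite data, where $\Ecal_n$ includes the error in the derivatives, they are all points of $\Omega$.
\end{theorem}
\begin{proof}
Let $x\neq0$ be free. We have $|x|\le\Delta$ and $\|\tU\|,\|\tZ\|\le\sqrt n/\delta$. Lemma~\ref{lem:vol} gives
\[
\|I-xX(x)\tU\|\le1+2n\kappa\sqrt p\,,\qquad \|I-x\tZ Y(x)\|\le1+2n\kappa\sqrt m\,.
\]
Moreover, $\|xS(x,0)\|$ and $\|xS(0,x)\|$ are at most $\Delta\tau\sqrt{mp}\le\kappa\eps\sqrt{mp}$. So \eqref{eq:bound} holds with $\beta=2n\kappa r$.

By Markov's inequality, $\|G\|_F^2\le8mp$ with probability at least $3/4$. By Lemma~\ref{lem:random} and a union bound, $\|Q(x)\|_{\max}\le\sqrt{2Nmp}$ for all $x\in\Omega$ with probability at least $3/4$. Suppose that both events occur. Using $mp\le r^2/4$, $r\ge2$, and $N\ge4$, we get $1+\|G\|\le2r$ and $1+\|Q(x)\|\le r^2\sqrt N/2$. Hence
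\begin{equation}\label{eq:check}
\|\hatH(x)-F(x)\|\le8\,n^2r^6\kappa^2\sqrt N\,\eps\,.
\end{equation}
This also holds at $x=0$, where the error is $\eps G$. The bound on $\eps$ in Lemma~\ref{lem:vol} completes the proof.
\end{proof}

\subsection{Bounding the error on a frequency band}
If the samples resolve the resonances of the system, then no frequency has to be excluded and no derivatives are needed.

\begin{theorem}\label{thm:band}
Let $\Omega$ consist of $N$ equidistant points of a segment $\Bcal$ of the imaginary axis, including its endpoints, and let the data contain no derivatives. Suppose that $\|F-R\|\le\eta$ on $\Omega$ for a model $R$ of order at most $n$ whose poles have distance at least $\varrho$ from $\Bcal$, and that
\begin{equation}\label{eq:resolve}
\delta\le\frac{\min\{\Delta,\varrho\}}{42\,n^4}\,.
\end{equation}
Then, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$ the model \eqref{eq:model} has no pole on $\Bcal$ and
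\[
\sup_{s\in\Bcal}\|\hatH(s)-R(s)\|\le C_0\,\alpha^{-2}n^7r^7N^2\,\eta\,,
\]
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
We begin with a sampling inequality. Let $\chi$ be the characteristic polynomial of a minimal realization of $R$, and let $g=u/\chi$ with $\deg u\le n$. Put $\lambda=\min\{\Delta,\varrho\}/n$. On a subsegment of $\Bcal$ of length $\lambda$, the modulus of $\chi$ varies by a factor of at most $\mathrm e$, and $|\chi'/\chi|\le1/\lambda$. There the Markov inequality for polynomials gives $|u'|\le(2n^2/\lambda)\max|u|$. Hence $|g'|\le(7n^2/\lambda)\sup_\Bcal|g|$ on $\Bcal$. Every point of $\Bcal$ is within $3n\delta$ of a free point other than $0$. By \eqref{eq:resolve},
\begin{equation}\label{eq:sampling}
\sup_\Bcal|g|\le2\max\{|g(x)|:\ x\ne0\text{ free}\}\,.
\end{equation}

Extend $F$ to $\Bcal$ by adding to $R$ the piecewise linear interpolant of $F-R$. The divided differences of $F-R$ then have entries of modulus at most $2\eta/\delta$. The definitions of $K$, $J$, $X$, $Y$, and $S$, the relations \eqref{eq:KJ}, and the proof of Lemma~\ref{lem:identity} apply without change to $x\in\Bcal\setminus\Omega$.

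Let $K_R(x)$ be formed like $K(x)$ with $R$ in place of $F$. By Lemma~\ref{lem:vol} and $\eta\le\eps$,
\begin{align*}
\|X(x)-K_R(x)L^{-1}\|_{\max}&\le4n\,,\\
\|S(x,0)-(R[x,0]-K_R(x)Y(0))\|_{\max}&\le6n\eps/\delta\,.
\end{align*}
The entries of $K_R(x)L^{-1}$ and of $R[x,0]-K_R(x)Y(0)$ are functions of the form $u/\chi$. At the free points other than $0$ they are bounded by $6n$ and by $7n\eps/\delta$, respectively. Thus \eqref{eq:sampling} gives
\[
\|X(x)\|_{\max}\le16n\,,\qquad \|S(x,0)\|_{\max}\le20n\eps/\delta\,,\qquad x\in\Bcal\setminus\Omega\,.
\]
By symmetry, the same bounds hold for $Y(x)$ and $S(0,x)$. So \eqref{eq:bound} holds with $\beta=16n^2\kappa r$ at all but finitely many points of $\Bcal$. Also $\eps\le16n^2\eta$, because $\Ecal_n\le\eta$.

By Markov's inequality and the second bound of Lemma~\ref{lem:random}, with probability at least $1-\alpha$ we have $\|G\|_F^2\le4mp/\alpha$ and $\sup_\Bcal\|Q\|_{\max}\le16nmp/\alpha$. Inserting these bounds into \eqref{eq:bound}, and using $\|F-R\|\le\eta$ on $\Bcal$, proves the estimate at all but finitely many points. Since $\hatH-R$ is rational, it has no pole on $\Bcal$ and the estimate holds everywhere.
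\end{proof}

We apply this to the relative noise model of \cite{DP}.

\begin{corollary}\label{cor:gauss}
Let $\Bcal$, $\Omega$, and the poles of a model $R$ of order at most $n$ be as in Theorem~\ref{thm:band}, including \eqref{eq:resolve}. Let $H$ be a transfer function with $\|H-R\|\le e$ and $\|H\|_F\le h$ on $\Bcal$, where $h>0$. Let $F_{ab}(x)=H_{ab}(x)(1+\sigma\epsilon_{xab})$ with $\epsilon_{xab}\sim\CN(0,1)$ and any $\sigma>0$. Use the tolerance
\[
\eta=e+\sigma h\sqrt{2\log(Nmp/\alpha)}\,.
\]
Then $\sup_\Bcal\|\hatH-H\|\le(C_0+1)\,\alpha^{-2}n^7r^7N^2\,\eta$ with probability at least $1-2\alpha$.
\end{corollary}
\begin{proof}
We have $\Prob(|\epsilon_{xab}|>t)=\exp(-t^2/2)$. A union bound gives $\|F-R\|\le\eta$ on $\Omega$ with probability at least $1-\alpha$. Apply Theorem~\ref{thm:band} conditionally on the noise.
\end{proof}

\subsection{Remarks on Theorems~\ref{thm:main} and~\ref{thm:band}}
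First, the right-hand side of \eqref{eq:check} is computable. One can redraw $G$ until \eqref{eq:check} holds at the free points, which takes at most two draws on average and makes \eqref{eq:main} certain. The method does not need to know $\Ecal_n$, and $\eta$ enters its cost only logarithmically. Second, for one input and one output, tangential interpolation is full interpolation, so there are no exceptional points. Third, if $H$ itself has order at most $n$, then Corollary~\ref{cor:gauss} with $R=H$ is linear in $\sigma$ for every $\sigma>0$. It depends on the damping through \eqref{eq:resolve}, but not on the Hankel singular values or on a realization. In this densely sampled regime, identification followed by Hankel-norm reduction \cite{GK,Glover} is a non-interpolatory alternative. Fourth, the factors are worst-case bounds that we have not optimized, and they do not reflect any averaging of random noise. We have not tested the method numerically, and we do not claim that $\hatH$ is real or stable.

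\section{Hardness of removing the exceptional points}
This section shows that, without derivative data, the number of exceptions in Theorem~\ref{thm:main} is nearly optimal for efficient methods. We reduce from \textsc{Subset Sum}, which is NP-complete \cite{Karp}: given positive integers $w_0,w_1,\dots,w_d$, decide whether $\sum_{j=1}^dw_jc_j=w_0$ for some $c\in\{0,1\}^d$. The notation of Section~3 is not used here.

The idea is that a very large sample of rank one forces a model to spend a pole next to the sample point. The size of the residue of this pole remains free. A run of such poles can imitate a distant resonance in one matrix direction. This hides part of the residue of the resonance, although all entries of all samples are known.

\subsection{A rank-one problem}
Let $\ell$ be an integer with $d\le\ell$ and $w_0+\dots+w_d\le2^\ell$. We may take $\ell$ larger than any given constant. Index the rows and columns of matrices of size $2d+1$ by $0,1,\dots,d,1',\dots,d'$. Consider the $4d+2$ linear equations
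\[
Y_{00}=1\,,\qquad Y_{jj}=Y_{j'j'}=0\,,\qquad Y_{j0}+Y_{j'0}=Y_{0j}+Y_{0j'}=1\,,\qquad \sum_{j=1}^dw_jY_{j0}=w_0\,,
\]
which we write as $\Acal(Y)=y$. Note that $\|\Acal(Y)\|_\infty\le2^\ell\|Y\|$. With $f_j=e_j-e_{j'}$, one solution is
\[
Y_*=e_0e_0^T+\sum_{j=1}^d\big(e_{j'}e_0^T+e_0e_{j'}^T\big)+\frac{w_0}{w_1}f_1e_0^T\,.
\]
The kernel of $\Acal$ contains the $q=4d^2-1$ rank-one matrices
\[
e_ae_b^T\quad(a\ne b,\ a\ne0,\ b\ne0)\,,\qquad e_0f_j^T\quad(1\le j\le d)\,,\qquad (w_1f_j-w_jf_1)e_0^T\quad(2\le j\le d)\,.
\]
Call them $T_1,\dots,T_q$. They satisfy $1\le\|T_\nu\|\le2^{\ell+1}$.

\begin{lemma}\label{lem:gadget}
If the instance is solvable, then $Y_*+\sum_\nu\lambda_\nu T_\nu$ has rank one for some $\lambda_\nu\in[0,1]$. Conversely, there is an absolute constant $\theta_0>0$ such that the instance is solvable whenever a complex matrix $Y$ of rank at most one satisfies $\|\Acal(Y)-y\|_\infty\le\theta_02^{-\ell}$.
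\end{lemma}
\begin{proof}
For a solution $c$, take $Y=(1,c,1-c)^T(1,1-c,c)$. The coefficients of the three kinds of matrices $T_\nu$ in $Y-Y_*$ are $Y_{ab}$, $1-c_j$, and $c_j/w_1$.

For the converse put $\theta=\theta_02^{-\ell}$ and fix $j$. Write $Y_{j0}=u$, $Y_{0j}=v$, $Y_{j'0}=u_1-u$, and $Y_{0j'}=v_1-v$, where $u_1,v_1=1+O(\theta)$. The rank condition gives
\[
uv=Y_{00}Y_{jj}=O(\theta)\,,\qquad (u_1-u)(v_1-v)=Y_{00}Y_{j'j'}=O(\theta)\,.
\]
Subtracting and multiplying by $u$ yields $|u(u_1-u)|=O(\theta(1+|u|))$. So $u$ is within $O(\theta)$ of some $c_j\in\{0,1\}$. The integer $\sum_jw_jc_j-w_0$ is then $O(\theta_0)$, and it vanishes if $\theta_0$ is small.
\end{proof}

\subsection{Constructing the frequency-response data}
Fix $\vartheta\in(0,1)$ and set
\[
g=\lceil2/\vartheta\rceil\,,\qquad h=\ell^{20}\,,\qquad k=h^g\,,\qquad t=4k\,,\qquad \Lambda=6qh\,,\qquad n=3qht+t\,.
\]
We assume that $\ell$ is large in terms of $\vartheta$. Then $h^g\le n\le h^{g+2}$. Let $N\ge4n$. We use the points $x=1,\dots,N$; the substitution $s=\iu x$ moves them to the imaginary axis and preserves the order of every model.

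For $j=0,\dots,t-1$, block $j$ consists of the points $j\Lambda+1,\dots,(j+1)\Lambda$. Divide the first half of each block into $q$ \emph{runs} of $3h$ consecutive points, one of each type $\nu=1,\dots,q$. The runs contain $n-t$ points in total. All other points are called \emph{plain}. Set
\[
z_j=j\Lambda+\iu\Lambda\,,\qquad \varphi_j(z)=\frac{\Lambda}{z-z_j}\,,\qquad \varphi=\sum_{j=0}^{t-1}\varphi_j\,,\qquad \Xi=2^{n^2}\,.
\]
On the real axis $|\varphi_j|\le1$. The data are
\begin{equation}\label{eq:data}
F(x)=\begin{cases}\varphi(x)Y_*+\Xi\,T_\nu\,,& x\text{ in a run of type }\nu\,,\\ \varphi(x)Y_*\,,&x\text{ plain}\,.\end{cases}
\end{equation}
Their real and imaginary parts are rational and can be computed in time polynomial in $\ell$ and $N$. We call a quantity \emph{negligible} if its modulus is at most $n^{O(n)}/\Xi$, with an absolute implied constant.

\subsection{Bounding the best error}

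\begin{lemma}\label{lem:yes}
If the instance is solvable, then some model of order at most $n$ fits \eqref{eq:data} with error at most $2^{-2\ell^{10}}$ at all points.
\end{lemma}
\begin{proof}
Take $Y=Y_*+\sum_\nu\lambda_\nu T_\nu$ from Lemma~\ref{lem:gadget}. Consider the run $I$ of type $\nu$ in block $j$, and let $I'$ be its middle third. Define
\[
B(z)=\prod_{x\in I'}\Big(1+\frac{\iu h}{12q(z-x)}\Big)\,,\qquad \zeta=\frac1{72q^2}\,.
\]
A sample point $z\notin I$ has distance at least $h$ from $I'$, so there each factor has squared modulus at most $1+\zeta/2$. At $z=z_j$ each factor has squared modulus at least $1+8\zeta/5$, because $z_j-x$ has imaginary part $\Lambda$ and real part of modulus at most $\Lambda/2$. Hence $|B(z_j)|\ge1$, and $|B(z)/B(z_j)|\le\exp(-\zeta h/2)$ at the sample points outside $I$.

The function $\varphi_j\cdot(1-B/B(z_j))$ is regular at $z_j$ and vanishes at infinity. Therefore
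\[
-\lambda_\nu\varphi_j(z)\Big(1-\frac{B(z)}{B(z_j)}\Big)=\sum_{x\in I}\frac{\rho_x}{z-x}\,,\qquad |\rho_x|\le h^h\,.
\]
Replace each vanishing $\rho_x$ by $1/\Xi$, put $v_x=\Xi-\lambda_\nu\varphi_j(x)$, and define
\[
\psi_I(z)=\Big(\sum_{x\in I}\frac{\rho_x}{z-x}\Big)\Big/\Big(1+\sum_{x\in I}\frac{\rho_x}{v_x(z-x)}\Big)\,.
\]
This is a scalar model of order at most $3h$ with $\psi_I(x)=v_x$ for $x\in I$. At the other sample points its denominator differs negligibly from $1$. So at all sample points
\[
|\psi_I+\lambda_\nu\varphi_j-\Xi\,1_I|\le2\exp(-\zeta h/2)\,.
\]
The model $R=\varphi Y+\sum_I\psi_IT_{\nu(I)}$ has order at most $t+3qht=n$, since $Y$ and all $T_\nu$ have rank one. Its error is
\[
R-F=\sum_I\big(\psi_I+\lambda_{\nu(I)}\varphi_{j(I)}-\Xi\,1_I\big)T_{\nu(I)}\,,
\]
which has norm at most $2^{\ell+2}n\exp(-\zeta h/2)$. The claim follows from $\zeta h/2\ge\ell^{16}/2304$.
\end{proof}

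\begin{lemma}\label{lem:no}
Suppose that a model $R$ of order at most $n+k$ fits \eqref{eq:data} with error at most $2^{-\ell^{10}}$ at all but at most $k$ points. Then the instance is solvable.
\end{lemma}
\begin{proof}
Call the points where the error bound holds \emph{kept}, and the others \emph{discarded}. Let $\|\cdot\|_\circ$ be the supremum norm on the disk $|z|\le8n$. We use two elementary facts about polynomials $u$ of degree at most $2n$.
\begin{enumerate}
\item[(i)] The norm $\|u\|_\circ$ is at most $n^{O(n)}$ times the maximum of $|u|$ over any $\deg u+1$ integers in $[1,4n]$. This follows from the Lagrange formula.
\item[(ii)] If $|z|\le8n$ and $z$ has distance at least $1$ from the zeros of $u$, then $|u(z)|\ge(17n)^{-2n}\|u\|_\circ$. This follows by comparing linear factors.
\end{enumerate}

\emph{Cancelling the poles at the runs.}
Write $R=P/\chi$, where $\chi$ is the characteristic polynomial of a minimal realization, scaled so that $\|\chi\|_\circ=1$. Both $P$ and $\chi$ have degree at most $n+k$. There are at least $3n-k>n+k$ kept plain points in $[1,4n]$, so (i) gives $\|P\|_\circ\le n^{O(n)}$.

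At a kept point $x$ of a run we have $\|R(x)\|\ge\Xi/2$. Hence $\chi(x)$ is negligible. So is $\Acal(P(x))=\chi(x)\Acal(R(x))$, because $\Acal(T_\nu)=0$. Let $\Pi$ be the monic polynomial whose zeros are the kept points of all runs. These lie in $[1,2n]$, and $\deg\Pi\ge n-t-k$. Divide $\chi$ and the components $\Acal_a(P)$ by $\Pi$. By (i) the remainders are negligible on the disk, so
\[
\chi=\Pi\tilde\chi+\text{negligible}\,,\qquad \Acal_a(P)=\Pi\tilde p_a+\text{negligible}\,.
\]
The quotients $\tilde\chi$ and $\tilde p_a$ have degree at most $t+2k=3t/2$, and $\|\Pi\tilde\chi\|_\circ\ge1/2$. Define
\[
E_a=\tilde p_a/\tilde\chi-y_a\varphi\,.
\]
By (ii), at every point $z$ of the disk with distance at least $1$ from the zeros of $\Pi\tilde\chi$,
\begin{equation}\label{eq:cancel}
|\chi(z)-\Pi(z)\tilde\chi(z)|<|\Pi(z)\tilde\chi(z)|\,,\qquad \Acal_a(R(z))-y_a\varphi(z)=E_a(z)+\text{negligible}\,.
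\end{equation}

\emph{Choosing a block.}
Write each $E_a$ over the denominator $\tilde\chi\prod_j(z-z_j)$. Let the multiset $\Zcal$ consist of the zeros of this denominator, the zeros of all numerators that do not vanish identically, and the discarded points. Then $|\Zcal|=O(dt)$. Put
\[
\omega_j(\zeta)=\frac{\Lambda}{\Lambda+|\zeta-j\Lambda|}\,,\qquad\text{so that}\qquad \sum_{j=0}^{t-1}\omega_j(\zeta)\le2(1+\log t)\quad\text{for all }\zeta\in\C\,.
\]
The $t$ disks $|z-z_j|\le\Lambda/4$ are disjoint. Since $\deg\tilde\chi\le3t/2$, at least $t/4$ of them contain at most one zero of $\tilde\chi$, counted with multiplicity. By averaging, one of these indices $j$ satisfies
\[
\sum_{\zeta\in\Zcal}\omega_j(\zeta)\le A\,,\qquad\text{where}\quad 1\le A=O(d\log n)\,.
\]
In particular, at most $4A$ elements of $\Zcal$ lie within $3\Lambda$ of $j\Lambda$. Also $\Lambda\ge100A$ for large $\ell$.

Choose a plain point $x_*$ of block $j$, and a circle $\mathcal C$ about $z_j$ with radius in $[\Lambda/8,\Lambda/4]$, so that both have distance at least $\Lambda/(100A)$ from $\Zcal$. This is possible because at most $12\Lambda/100$ of the $\Lambda/2$ plain points of the block are excluded, and the excluded radii have measure at most $8\Lambda/100$. The point $x_*$ is kept, and \eqref{eq:cancel} holds at $x_*$ and on $\mathcal C$.

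\emph{Extracting a residue.}
For $z\in\mathcal C$ and $\zeta\in\Zcal$ we have
\[
\left|\log\frac{|z-\zeta|}{|x_*-\zeta|}\right|\le\frac{3\Lambda}{\min\{|z-\zeta|,|x_*-\zeta|\}}\le1200A\,\omega_j(\zeta)\,,
\]
as one sees by treating $|\zeta-j\Lambda|\le3\Lambda$ and $|\zeta-j\Lambda|>3\Lambda$ separately. Summing over the zeros of the numerator and denominator of $E_a$ gives
\[
|E_a(z)|\le\exp(1200A^2)\,|E_a(x_*)|\,,\qquad z\in\mathcal C\,.
\]
By \eqref{eq:cancel} and the error bound at $x_*$, we have $|E_a(x_*)|\le2^{\ell+1-\ell^{10}}$. Now set
\[
Y=\frac1{2\pi\iu\Lambda}\oint_{\mathcal C}R(z)\,dz\,.
\]
The same normalized integral of $\varphi$ equals $1$. Since $A^2=O(\ell^2\log^2n)$ and $n$ is polynomial in $\ell$, equation \eqref{eq:cancel} gives $\|\Acal(Y)-y\|_\infty\le\theta_02^{-\ell}$ for large $\ell$.

The zeros of $\Pi$ are real and lie outside $\mathcal C$. By \eqref{eq:cancel} and Rouch\'e's theorem, $\chi$ therefore has at most one zero inside $\mathcal C$, counted with multiplicity. The corresponding spectral projector of the realization has rank at most one, and hence so has $Y$. Lemma~\ref{lem:gadget} shows that the instance is solvable.
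\end{proof}

\begin{theorem}\label{thm:hard}
For every $\vartheta\in(0,1)$ there is $\xi>0$ with the following property. Fix an integer $\gamma\ge2$. Given $n$ and square matrices $F(s)$ with rational real and imaginary parts at the frequencies $s=\iu,2\iu,\dots,N\iu$, where $N=n^\gamma$ and the matrix size is part of the input, it is NP-hard to distinguish between these two cases:
\begin{enumerate}
\item[(a)] Some model of order at most $n$ has error at most $1$ at all $N$ frequencies.
\item[(b)] Every model of order at most $n+n^{1-\vartheta}$ has error larger than $2^{n^\xi}$ at more than $n^{1-\vartheta}$ frequencies.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiply the data \eqref{eq:data} by $2^{2\ell^{10}}$, and take $\xi=1/(2g+4)$. From $n\le h^{g+2}$ we get $k\ge n^{1-\vartheta}$ and $\ell^{10}\ge n^\xi$. Solvable instances satisfy (a) by Lemma~\ref{lem:yes}. Unsolvable instances satisfy (b) by Lemma~\ref{lem:no}.
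\end{proof}

\subsection{Remarks on Theorem~\ref{thm:hard}}
First, on these instances every factor that is polynomial in $n$, $r$, $\kappa$, and $N$ is eventually far below $2^{n^\xi}$. A proposed model can be checked against the data in polynomial time. So, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method achieves a bound of the form \eqref{eq:main} with only $n^{1-\vartheta}$ exceptions, even if it may use $n^{1-\vartheta}$ additional states. This applies to all fitting methods, whether or not they interpolate. Second, the difficulty is caused by the noise, since a model of order $n$ is recovered from this many exact samples by linear algebra \cite{MA07}. Third, the models of Lemma~\ref{lem:yes} have poles very close to the sample points, which is the situation that \eqref{eq:resolve} rules out. Fourth, the reduction uses a growing number of ports. We do not know whether the exceptional points can be removed in polynomial time for a fixed number of ports, for instance for two inputs and two outputs.

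\end{document}
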